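\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\V}{\llbracket s\rrbracket}
\allowdisplaybreaks

\title{Trees Are Optimal for Approximating Multimarginal Schr\"odinger Bridges on Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multimarginal Schr\"odinger bridge (MSB) on a tree splits into bimarginal problems, whereas general algorithms for graphs with cycles take time exponential in the treewidth. We determine how well the MSB on an arbitrary graph can be approximated. For $s$ marginals, a ground cost equal to the $p$th power of a distance, $p>1$, and any entropic regularization, we compute in polynomial time a tree-structured coupling within a factor $\mathcal{O}(s^{p-1})$ of optimal. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $o(s^{p-1})$. The factor $s^{p-1-\epsilon}$ is NP-hard even on planar graphs whose marginals have three atoms in the plane. We also give a nearly tight tradeoff between accuracy and running time. For $p=1$ and $k$ support points, we prove that a factor of order $\log k$ is NP-hard. The same proof raises the inapproximability of metric labeling from $(\log s)^{1/2-\epsilon}$ to $(\log s)^{1-\epsilon}$, which is the optimal exponent.
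\end{abstract}

\section{Introduction}\label{sec:intro}
\noindent\textbf{Graph-structured MSB.} Let $\bm{\mu}_1,\dots,\bm{\mu}_s$, $s\geq3$, be probability measures on a metric space $(\mathcal{X},\dist)$, each with at most $n$ atoms. Let $k$ be the number of points in the union of their supports, and let $\Pi$ be the set of their couplings. The measures sit on the vertices $\V:=\{1,\dots,s\}$ of a connected graph $\mathcal{G}$ with edge set $\mathcal{E}$ and weights $w_{ij}\geq0$, where $w_{ij}=0$ off $\mathcal{E}$. Fix rational numbers $p\geq1$ and $\eta\geq0$. The MSB is the minimizer over $\bm{M}\in\Pi$ of
\begin{align}
J(\bm{M}):=\sum_{i<j}w_{ij}\,\mathbb{E}_{\bm{M}}\dist(x_i,x_j)^p+\eta\,I(\bm{M}),
\label{eq:J}
\end{align}
where $I(\bm{M}):=\KL(\bm{M}\parallel\otimes_i\bm{\mu}_i)$. We write $\OPT_\eta$ for the minimum value.

The penalty $I(\bm{M})$ differs from the negative Shannon entropy of $\bm{M}$ by a constant on $\Pi$, so both penalties give the same bridge. We use $I$ because $0\leq I\leq s\log n$, which makes $J$ nonnegative and ratios meaningful. The case $\eta=0$ is multimarginal optimal transport. The most common ground cost is the squared Euclidean distance, with $p=2$.

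\noindent\textbf{Related works.} On a tree, the MSB is obtained by gluing bimarginal bridges \cite{haasler}. Bondar and Halder \cite{bondar} made this decomposition explicit and showed that the cheapest connected graph is a minimum spanning tree (MST) for suitable bimarginal weights. For a prescribed graph with cycles, junction tree algorithms take time exponential in the treewidth \cite{fan,abstruct}.

Altschuler and Boix-Adser\`a proved NP-hardness, at inverse polynomial additive accuracy, for general pairwise costs \cite{abhard} and for barycenters in unbounded dimension \cite{abbary}. In fixed dimension, they solved the unregularized quadratic problem on the unweighted complete graph in polynomial time \cite{abfixed}. Gluing bimarginal plans is a classical approximation method for complete graphs with metric costs \cite{queyranne}.

Li and Anantharam \cite{li} studied couplings that are nearly optimal for all pairs of marginals at once. They showed that no universal constant ratio is possible in the plane when $p\geq1$, and gave bounds for finite families and finite spaces. For $p=1$ and $\eta=0$, the ratios $\mathcal{O}(\log s)$ and $\mathcal{O}(\log k)$ follow from tree embeddings \cite{kt,charikar,frt,li}.

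Replacing the marginal constraints by unary costs, with $p=1$ and $\eta=0$, gives the \emph{metric labeling} problem of Kleinberg and Tardos \cite{kt}: choose labels $x_i$ in a $k$-point metric space to minimize
\begin{align}
\sum_i f_i(x_i)+\sum_{i<j}w_{ij}\dist(x_i,x_j),\qquad f_i\geq0.
\label{eq:ML}
\end{align}
This problem also has logarithmic approximations \cite{kt,frt}. Chuzhoy and Naor \cite{cn} excluded the ratio $(\log s)^{1/2-\epsilon}$ unless NP has quasi-polynomial algorithms. For fixed $k$, hardness of order $\log k$ was obtained by reduction from Unique Games \cite{mnrs}, using the integrality gap in \cite{kkmr}.

\noindent\textbf{Best approximation ratio.} We say that an algorithm has \emph{ratio} $\rho\geq1$ if, given $\varepsilon\in(0,1]$, it returns a number in $[\OPT_\eta,\ \rho\,\OPT_\eta+\varepsilon]$. Polynomial time means polynomial in the input length and in $\log(1/\varepsilon)$. We ask for the best ratio attainable on arbitrary graphs. The answer is expressed by
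\begin{align}
\rho_p(t):=\begin{cases}t^{p-1},&p>1,\\ 1+\log t,&p=1.\end{cases}
\label{eq:rho}
\end{align}
Throughout, $C_p$ denotes a constant depending only on $p$, whose value may change between occurrences.

\noindent\textbf{Motivation.} Cycles are often imposed by the model. They arise in time discretizations of incompressible flow \cite{pass} and in graphical models assembled from marginal data \cite{naepels}. Replacing such a graph by a tree makes the computation easy. One would like to know how much is lost, which tree to use, and whether another efficient method could lose less.

\noindent\textbf{Contributions.} We answer these questions in the worst case.
\begin{itemize}
\item For every integer $2\leq t\leq s$, we achieve ratio $C_p\rho_p(t)$ in time $(tn)^{\mathcal{O}(s/t)}$, up to polynomial factors. For $t=s$ the time is polynomial and the coupling is tree-structured (Theorem~\ref{thm:upper}).
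\item For $p>1$, we show that this tree is optimal, up to a constant factor, among all polynomial-time algorithms, under the Exponential Time Hypothesis (ETH). Optimality of the exponent $p-1$ needs only $\mathrm{P}\neq\mathrm{NP}$, and holds for three atoms in the plane (Theorem~\ref{thm:lower}).
\item For $p=1$, we prove logarithmic hardness for both the MSB and metric labeling, starting from the basic PCP theorem (Theorem~\ref{thm:metric}).
\end{itemize}

\noindent\textbf{Organization.} Sec.~\ref{sec:glue} reduces the choice of a coupling to a question about finite metrics. Sec.~\ref{sec:upper} solves that question and gives the algorithm. Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:conclusion} concludes.

\section{Glued Couplings and the Cost of a Cycle}\label{sec:glue}
Let $K\geq3$. As in the Sherali--Adams hierarchy \cite{sa}, a \emph{local family of order $K$} assigns a coupling $\bm{M}_S$ of $(\bm{\mu}_i)_{i\in S}$ to each $S\subseteq\V$ with $|S|\leq K$, so that $\bm{M}_{S'}$ is a marginal of $\bm{M}_S$ whenever $S'\subseteq S$. Put $I(\bm{M}_S):=\KL(\bm{M}_S\parallel\otimes_{i\in S}\bm{\mu}_i)$ and
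\begin{align}
D(i,j):=\big(\mathbb{E}_{\bm{M}_{\{i,j\}}}\dist(x_i,x_j)^p\big)^{1/p}.
\label{eq:D}
\end{align}
Minkowski's inequality, applied to the couplings of triples, shows that $D$ satisfies the triangle inequality.

A \emph{rooted forest} $(R,F)$ consists of a spanning forest $F$ of the complete graph on $\V$ and a set $R$ containing exactly one vertex of each component. The forest need not be a subgraph of $\mathcal{G}$. Let $d_{R,F}$ be the shortest path distance, with lengths $D$, in the graph formed by $F$ and all pairs of roots.

For $|R|\leq K$, the \emph{glued coupling} $\bm{M}^{R,F}$ samples the roots from $\bm{M}_R$. It then samples every other vertex given its parent, using the coupling $\bm{M}_e$ of the edge $e\in F$ between them. Define
\[
I_{R,F}:=I(\bm{M}_R)+\sum_{e\in F}I(\bm{M}_e).
\]
The entropy calculation below is that of Chow and Liu \cite{chowliu}.

\begin{proposition}\label{prop:glue}
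The coupling $\bm{M}^{R,F}$ belongs to $\Pi$, and
\begin{align}
J(\bm{M}^{R,F})\leq\sum_{i<j}w_{ij}\,d_{R,F}(i,j)^p+\eta\,I_{R,F}.
\label{eq:glue}
\end{align}
If the local family consists of the marginals of some $\bm{M}\in\Pi$, then $I_{R,F}\leq I(\bm{M})$.
\end{proposition}
\begin{proof}
By induction from the roots, $\bm{M}^{R,F}$ has the marginals $\bm{\mu}_i$, $\bm{M}_R$, and $\bm{M}_e$ for $e\in F$. Minkowski's inequality along a shortest path gives $\mathbb{E}\dist(x_i,x_j)^p\leq d_{R,F}(i,j)^p$.

The density of $\bm{M}^{R,F}$ relative to $\otimes_i\bm{\mu}_i$ is the product of the corresponding densities of $\bm{M}_R$ and of the $\bm{M}_e$, $e\in F$. Its logarithm therefore has expectation $I_{R,F}$ under every coupling with these marginals. Thus $I(\bm{M}^{R,F})=I_{R,F}$, which proves \eqref{eq:glue}. For $\bm{M}$ as in the last assertion, we get $I(\bm{M})-I_{R,F}=\KL(\bm{M}\parallel\bm{M}^{R,F})\geq0$.
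\end{proof}

Around a cycle, good bimarginal plans need not fit together. The next example is a version of a known obstruction \cite{li,lavenant}. We write $W_p$ for the Wasserstein distance.

\begin{example}\label{ex:cycle}
For $j\in\V$, let $\bm{\mu}_j$ be uniform on the two points $\pm(\cos(\pi j/s),\sin(\pi j/s))$. Cyclically consecutive measures have $W_p\leq\pi/s$. Following the nearest point once around the cycle exchanges the two points. Hence every configuration contains a step of length at least $1$, and every coupling pays at least $1/s$ on some edge of the cycle. This exceeds the bimarginal optimum by a factor of at least $s^{p-1}/\pi^p$.

An MST for $W_p$ omits one edge of the cycle. Gluing optimal plans along it loses a factor of at least $(s/\pi)^p$ on that edge. So the MST can miss the ratio $s^{p-1}$ when the omitted edge has a large weight.
\end{example}

\section{Approximation of the MSB by Trees}\label{sec:upper}
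By Proposition~\ref{prop:glue}, we need a rooted forest with few roots for which $d_{R,F}$ is small on average. In Propositions~\ref{prop:ball}--\ref{prop:forest}, $D$ is an arbitrary metric on $\V$. For $A\subseteq Y\subseteq\V$, write
\begin{align*}
\Phi(Y)&:=\sum_{\{i,j\}\subseteq Y}w_{ij}D(i,j)^p,\\
\vol_Y(A)&:=\Phi(Y)-\Phi(Y\setminus A).
\end{align*}
Thus $\vol_Y(A)$ is the contribution of the pairs in $Y$ that meet $A$. Let $w(A,Y\setminus A)$ be the total weight between $A$ and $Y\setminus A$.

\subsection{Ball Decomposition}
We use region growing \cite{seymour,gvy}, with an artificial volume proportional to the number of points in the region. For $p>1$, this choice lets us avoid the usual logarithmic loss.

\begin{proposition}\label{prop:ball}
There is a constant $a_p$ with the following property. Let $x\in Y$ and $\Delta>0$, and suppose that $B:=\{y\in Y:D(x,y)<\Delta\}$ has at most $t$ points. Then one can find in polynomial time a set $A$ with $x\in A\subseteq B$ and
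\begin{align}
\Delta^p\,w(A,Y\setminus A)\leq a_p\rho_p(t)\Big(\vol_Y(A)+\frac{|A|}{t}\vol_Y(B)\Big).
\label{eq:ball}
\end{align}
\end{proposition}
\begin{proof}
If $\vol_Y(B)=0$, take $A=B$. Otherwise rescale $w$ so that $\vol_Y(B)=1$. Order the $b$ points of $B$ by their distances $0=r_1\leq\dots\leq r_b$ from $x$, and set $r_{b+1}:=\Delta$. Let $A_j$ consist of the first $j$ points, and define
\begin{gather*}
g_j:=r_{j+1}-r_j,\qquad c_j:=w(A_j,Y\setminus A_j),\\
v_j:=\frac jt+\sum_{i\leq j}c_ig_i^p,\qquad v_0:=0.
\end{gather*}
By the triangle inequality, the length of a pair is at least the sum of the $g_i$ over the sets $A_i$ that separate it. Its $p$th power is then at least the sum of the corresponding $g_i^p$. Consequently,
\begin{align}
j/t\leq v_j\leq j/t+\vol_Y(A_j)\leq2.
\label{eq:v}
\end{align}

Let $\Lambda:=\min_{1\leq j\leq b}c_j/v_j$. Then $\Lambda g_j^pv_j\leq v_j-v_{j-1}$. For every $\theta\in(0,1]$, it follows that
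\begin{align}
\Lambda\sum_{j}g_j^p\Big(\frac jt\Big)^{\theta}
&\leq\sum_j(v_j-v_{j-1})v_j^{\theta-1}\nonumber\\
&\leq\int_0^2v^{\theta-1}\,\mathrm{d}v\leq\frac2\theta.
\label{eq:theta}
\end{align}
If $p>1$, take $\theta=\min\{1,(p-1)/2\}$. Since $\sum_jg_j=\Delta$, H\"older's inequality gives
\[
\Delta^p\leq\Big(\sum_jg_j^p(j/t)^\theta\Big)\Big(\sum_j(t/j)^{\theta/(p-1)}\Big)^{p-1}.
\]
The last sum is at most $\sum_{j\leq t}\sqrt{t/j}\leq2t$. Hence $\Lambda\Delta^p\leq2^pt^{p-1}/\theta$.

If $p=1$, take $\theta=1/(1+\log t)$. Then $(j/t)^\theta\geq1/\mathrm{e}$, and \eqref{eq:theta} gives $\Lambda\Delta\leq2\mathrm{e}(1+\log t)$.

In both cases $\Lambda\Delta^p\leq a_p\rho_p(t)$. By \eqref{eq:v}, a set $A_j$ attaining $\Lambda$ satisfies \eqref{eq:ball}.
\end{proof}

\subsection{Construction of the Tree}
For a tree $\mathcal{T}$, let $d_{\mathcal{T}}$ be its path metric with edge lengths $D$. The scheme of building an ultrametric by splitting off a ball with at most half of the points appears in \cite{abn}, where it is used with a different cut criterion.

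\begin{proposition}\label{prop:tree}
For every nonempty $Y\subseteq\V$, one can find in polynomial time a tree $\mathcal{T}$ with vertex set $Y$ such that $d_{\mathcal{T}}\leq8\diam Y$ and
\[
\sum_{\{i,j\}\subseteq Y}w_{ij}\,d_{\mathcal{T}}(i,j)^p\leq C_p\,\rho_p(|Y|)\,\Phi(Y).
\]
\end{proposition}
\begin{proof}
Let $m=|Y|$. We first find an ultrametric $U$ on $Y$ such that, for a constant $b_p$,
\begin{align}
D\leq U\leq\diam Y,\quad\sum w_{ij}U(i,j)^p\leq b_p\rho_p(m)\Phi(Y).
\label{eq:ultra}
\end{align}
For $p=1$, this is the deterministic form of the theorem of Fakcharoenphol, Rao and Talwar \cite{frt}, with $U$ truncated at $\diam Y$.

For $p>1$ we use induction on $m$, the case $m=1$ being trivial. Put $\Delta=\frac12\diam Y$. The open balls of radius $\Delta$ around two points at distance $2\Delta$ are disjoint, so one of them has at most $m/2$ points. Apply Proposition~\ref{prop:ball} to that ball with $t=m$. For the resulting set $A$, write
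\[
\alpha:=|A|/m\leq\tfrac12,\quad v:=\vol_Y(A),\quad u:=\Phi(Y\setminus A).
\]
Then $\Phi(Y)=u+v$ and $\Phi(A)\leq v$. Define $U$ inductively on $A$ and on $Y\setminus A$, and set $U=2\Delta$ between these sets. This is an ultrametric with $D\leq U\leq\diam Y$. By \eqref{eq:ball}, the pairs between the two sets contribute at most
\[
2^pa_pm^{p-1}(2v+\alpha u).
\]

Let $\beta:=\min\{1,p-1\}$. We have $(1-\alpha)^{p-1}\leq1-\beta\alpha$ and $\alpha^{p-1}\leq2^{1-p}\leq1-\beta/2$. So the remaining pairs contribute at most
\begin{align*}
&b_pm^{p-1}\big(\alpha^{p-1}v+(1-\alpha)^{p-1}u\big)\\
&\qquad\leq b_pm^{p-1}\big(u+v-\beta(v/2+\alpha u)\big).
\end{align*}
With $b_p=2^{p+2}a_p/\beta$, the two contributions sum to at most $b_pm^{p-1}(u+v)$. This proves \eqref{eq:ultra}.

For $j\in\mathbb{Z}$, let $\ell_j(x)$ be the least index in the class $\{y:U(x,y)\leq2^j\}$. Join $\ell_{j-1}(x)$ to $\ell_j(x)$ whenever they differ. Every vertex except the least one receives exactly one edge to a smaller vertex, so these edges form a tree $\mathcal{T}$. Moreover,
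\[
d_{\mathcal{T}}(x,\ell_j(x))\leq\sum_{i\leq j}2^i=2^{j+1}.
\]
If $2^{j-1}<U(x,y)\leq2^j$, then $\ell_j(x)=\ell_j(y)$, and so $d_{\mathcal{T}}(x,y)\leq8U(x,y)$. Both claims now follow from \eqref{eq:ultra}.
\end{proof}

As a consequence, Example~\ref{ex:cycle} is the worst case up to a constant.

\begin{corollary}\label{cor:simultaneous}
Let $p>1$. Any $s$ probability measures with finite $p$th moments on a Polish metric space have a coupling such that
\[
\mathbb{E}\dist(x_i,x_j)^p\leq C_p\,s^{p-1}\,W_p(\bm{\mu}_i,\bm{\mu}_j)^p\quad\text{for all }i,j.
\]
It is a mixture of couplings obtained by gluing optimal bimarginal plans along trees.
\end{corollary}
\begin{proof}
Couple equal measures identically, so that $D=W_p$ is a metric on the remaining ones. Given a probability distribution $(\pi_{ij})$ on pairs, apply Proposition~\ref{prop:tree} with $w_{ij}=\pi_{ij}/D(i,j)^p$. The minimax theorem then gives a random tree with $\mathbb{E}\,d_{\mathcal{T}}(i,j)^p\leq C_ps^{p-1}D(i,j)^p$ for every pair. Glue optimal plans along this tree and apply Minkowski's inequality.
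\end{proof}

\subsection{Construction of the Rooted Forest}
With $s/t$ roots, the parameter $s$ in the ratio can be replaced by $t$. The roots will form a density net in the sense of \cite{cdg}.

\begin{proposition}\label{prop:forest}
For every integer $2\leq t\leq s$, one can find in polynomial time a rooted forest with $|R|\leq s/t$ and
\[
\sum_{i<j}w_{ij}\,d_{R,F}(i,j)^p\leq C_p\,\rho_p(t)\,\Phi(\V).
\]
\end{proposition}
\begin{proof}
Let $r(x)>0$ be the least radius for which the closed ball around $x$ has at least $t$ points. The function $r$ is $1$-Lipschitz. The open ball $O_x$ of radius $r(x)$ around $x$ has fewer than $t$ points.

\emph{Roots.} Scan the vertices in increasing order of $r$. Put $x$ in $R$ if its closed ball of radius $r(x)$ is disjoint from those of the earlier roots. Then $|R|\leq s/t$, and every $x$ is within $2r(x)$ of a root.

\emph{Pieces.} Start with $Y=\V$. While $Y$ is nonempty, choose $x\in Y$, apply Proposition~\ref{prop:ball} with $\Delta=r(x)/4$, and remove the resulting piece $A$. Denote the center, the ball and the current set at this step by $x_A$, $B_A$ and $Y_A$. For $y\in B_A$,
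\begin{align}
\tfrac34r(x_A)\leq r(y)\leq\tfrac54r(x_A),\qquad A\subseteq O_y,
\label{eq:local}
\end{align}
where the inclusion holds because $\diam B_A\leq r(x_A)/2$.

The pieces are disjoint, so \eqref{eq:local} gives $\sum_{A:\,y\in B_A}|A|<t$ for every $y$. Each pair has two endpoints, and therefore
\[
\sum_A\frac{|A|}{t}\vol_{Y_A}(B_A)\leq2\Phi(\V).
\]
Also, $\sum_A\vol_{Y_A}(A)$ telescopes to $\Phi(\V)$. Summing \eqref{eq:ball} yields
\begin{align}
\sum_Ar(x_A)^p\,w(A,Y_A\setminus A)\leq3\cdot4^pa_p\rho_p(t)\Phi(\V).
\label{eq:cut}
\end{align}

\emph{Forest.} On each piece, take the tree from Proposition~\ref{prop:tree}. Its diameter is at most $4r(x_A)$. By \eqref{eq:local} and the choice of $R$, a piece contains at most one root. If it contains none, join $x_A$ to a nearest root. This defines $F$. Every $y\in A$ is connected to its root by a path of length at most $6r(x_A)\leq8r(y)$.

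Since $|A|<t$, the pairs inside pieces contribute at most $C_p\rho_p(t)\Phi(\V)$. For $y\in A$ and $y'\in Y_A\setminus A$, routing through their roots gives
\begin{align*}
d_{R,F}(y,y')&\leq16r(y)+16r(y')+D(y,y')\\
&\leq40r(x_A)+17D(y,y').
\end{align*}
Taking $p$th powers and using \eqref{eq:cut} bounds the contribution of these pairs.
\end{proof}

It remains to choose the local family. Let $K=\max\{3,\lfloor s/t\rfloor\}$, and minimize
\begin{align}
\sum_{i<j}w_{ij}D(i,j)^p+\eta\max_{(R,F):\,|R|\leq s/t}I_{R,F}
\label{eq:relax}
\end{align}
over local families of order $K$, with $D$ given by \eqref{eq:D}. The first term is linear in the family and the second is convex. The second term is related to the tree-based entropy bounds of \cite{wjw}. By Proposition~\ref{prop:glue}, the minimum is at most $\OPT_\eta$.

\begin{algorithm}
\caption{Approximate MSB on an arbitrary graph}\label{alg:main}
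\begin{algorithmic}
\Require Marginals $\bm{\mu}_i$, weights $w_{ij}$, integer $2\leq t\leq s$.
\State $(\bm{M}_S)\gets$ a near-minimizer of \eqref{eq:relax}
\State $D\gets$ the distances \eqref{eq:D}
\State $(R,F)\gets$ the rooted forest of Proposition~\ref{prop:forest}
\State \Return $\bm{M}^{R,F}$ in factored form, and the bound \eqref{eq:glue}
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity for Algorithm~\ref{alg:main}}
The program \eqref{eq:relax} has at most $(\mathrm{e}sn/K)^K=(tn)^{\mathcal{O}(s/t)}$ variables. To evaluate its objective, enumerate $R$ and compute a maximum spanning tree for the weights $I(\bm{M}_e)$, with $R$ contracted to one vertex.

The feasible set is a rational polytope with the product family in its relative interior. Shrinking it slightly toward that family bounds the subgradients and, by convexity, changes the minimum only slightly. The ellipsoid method \cite{gls} thus finds a feasible family within $\zeta$ of the minimum, in time polynomial in the size of the program and $\log(1/\zeta)$.

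To handle zero or irrational distances, replace each $D(i,j)$, $i\neq j$, by a rational number in $[D(i,j)+\zeta,D(i,j)+2\zeta]$. The result is a metric that dominates $D$. The resulting errors are below $\varepsilon$ for some $\zeta$ with polynomially many bits. Finding $\Lambda$ in Proposition~\ref{prop:ball} only up to a factor $2$ affects only the constants. Propositions~\ref{prop:glue} and~\ref{prop:forest} now give the following.

\begin{theorem}\label{thm:upper}
Let $p\geq1$, $\eta\geq0$, and let $2\leq t\leq s$ be an integer. For every weighted graph and every ground metric, Algorithm~\ref{alg:main} has ratio $C_p\rho_p(t)$ and returns $\bm{M}\in\Pi$ with
\[
J(\bm{M})\leq C_p\,\rho_p(t)\,\OPT_\eta+\varepsilon.
\]
Its running time is $(tn)^{\mathcal{O}(s/t)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. For $t=s$, it runs in polynomial time and $\bm{M}$ is tree-structured.
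\end{theorem}

\begin{remark}[Bimarginal computations]
For $\eta=0$ and $t=s$, the program \eqref{eq:relax} can be skipped. Compute all bimarginal optimal plans, apply Proposition~\ref{prop:tree} with $D=W_p$, and glue. This has the two-step form of the algorithm in \cite{bondar}, with a different rule for choosing the tree.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
We use the following standard statements about 3-CNF formulas.
\begin{itemize}
\item \emph{PCP theorem} \cite{almss}. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction $\delta_0$ of the clauses.
\item \emph{ETH}, in its sparsified form \cite{ipz}. For some $c_0>0$, satisfiability of formulas with $N$ clauses cannot be decided in time $\mathcal{O}(2^{c_0N})$.
\item \emph{Gap-ETH} \cite{dinur,mr}. The same time bound is impossible for the gap problem in the first item, for some $c_0,\delta_0>0$.
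\end{itemize}

All graphs constructed below are connected and have unit weights. A reduction has \emph{gap} $\gamma$ if, for a known $B\geq|\mathcal{E}|$, it gives $\OPT_0\leq B$ on positive instances and $\OPT_0\geq\gamma B$ on negative ones.

It suffices to construct gaps at $\eta=0$. Indeed, multiply all coordinates by an integer $\sigma\geq1+2\eta\log n$. Since $0\leq I\leq s\log n$ and $s\leq2B$, the two cases become $\OPT_\eta\leq2\sigma^pB$ and $\OPT_\eta\geq\gamma\sigma^pB$. An algorithm with ratio $\rho<\gamma/3$ distinguishes them.

\subsection{Particle Networks}
A \emph{particle network} consists of a connected bipartite graph $\mathcal{H}$, finitely supported probability measures $\nu_u$ on a normed space at its vertices, and a coupling $\kappa_e$ of $\nu_u$ and $\nu_v$ for each edge $e=uv$. Let $m$ be the number of edges. Let $\lambda\geq1$ bound the diameter of the set formed by all the supports and the origin.

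The \emph{trace} of $e$ is the union of the segments $[a,b]$ with $(a,b)\in\supp\kappa_e$. We require the following separation property.
\begin{itemize}
\item[(S)] If $a\in\supp\nu_u$, $b\in\supp\nu_v$ and $(a,b)\notin\supp\kappa_e$, then every finite sequence of points in the trace of $e$ leading from $a$ to $b$ has a step of length at least $1$.
\end{itemize}
For $\tau\in[0,1]$, let $\nu_{e,\tau}$ be the law of $(1-\tau)a+\tau b$ under $\kappa_e$. It is supported on the trace of $e$.

The network is \emph{consistent} if some joint law of $(a_u)_u$ has marginal $\kappa_e$ on every edge. A selection of points $a_u\in\supp\nu_u$ \emph{violates} $e=uv$ if $(a_u,a_v)\notin\supp\kappa_e$. The network is \emph{$\delta$-frustrated} if every selection violates at least $\delta m$ edges.

A reduction has to specify the marginals without knowing a solution. We use two devices from zero-knowledge proofs for this purpose. The first is the random permutation of colors in \cite{gmw}.

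\begin{proposition}\label{prop:three}
From a connected loopless multigraph $\Gamma$ with $m_0$ edges, one can construct in polynomial time a particle network in $\mathbb{R}^2$, for either the Euclidean or the maximum norm, with $m=24m_0$ and $\lambda=3$, such that:
\begin{enumerate}
\item each $\kappa_e$ is the empirical law of three pairs of points of $\{0,2\}^2$;
\item if $\Gamma$ is $3$-colorable, the network is consistent;
\item if every $3$-coloring of $\Gamma$ has at least $\delta m_0$ monochromatic edges, the network is $(\delta/24)$-frustrated;
\item if $\Gamma$ is planar, so is $\mathcal{H}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z_0,\dots,z_3$ be the points of $\{0,2\}^2$. Each vertex of $\Gamma$ carries the uniform law on $\{z_1,z_2,z_3\}$. Replace each edge $uv$ by three paths of length $8$, one for each color $a\in\{1,2,3\}$. The resulting graph is bipartite, and it is planar if $\Gamma$ is.

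Fix the path of color $a$, and let $b,c$ be the other colors. Three particles $P_a,P_b,P_c$ start at $z_a,z_b,z_c$. The eight edges correspond to the following moves, during which the other particles stay still:
\[
\begin{array}{ll}
1.\ P_b:z_b\to z_c,\qquad&5.\ P_a:z_a\to z_0,\\
2.\ P_b:z_c\to z_b,&6.\ P_c:z_c\to z_a,\\
3.\ P_a:z_a\to z_b,&7.\ P_a:z_0\to z_c,\\
4.\ P_a:z_b\to z_a,&8.\ \text{no motion}.
\end{array}
\]
Let $\kappa_e$ be the law of the positions of a uniformly random particle before and after the move. This also defines the measures on the path, the last of which is uniform on $\{z_1,z_2,z_3\}$.

Each trace consists of at most one side or diagonal of the square, together with isolated corners. Its components are at distance at least $1$ in both norms. In each move, an initial and a final position in the same component belong to a common particle. This proves (S).

Suppose that a selection violates no edge of this path and starts at $z_a$. It is at $z_a$ after move 2, at $z_a$ or $z_b$ after move 4, and at $z_c$ or $z_b$ at the end. Thus an edge of $\Gamma$ with both endpoints colored $a$ forces a violation on its path of color $a$. This proves 3).

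For 2), let $\chi$ be a proper coloring composed with a uniformly random permutation of the colors. Then $(\chi(u),\chi(v))$ is uniform on the ordered pairs of distinct colors. Along the path of color $a$, follow
\begin{itemize}
\item in move 1, the particle $P_{\chi(u)}$;
\item in moves 2 and 3, the particle $P_a$ if $\chi(u)=a$, the particle $P_c$ if $\chi(v)=a$, and $P_b$ otherwise;
\item in moves 4 to 8, the particle that ends at $z_{\chi(v)}$.
\end{itemize}
A change of particle after move 1 is between $P_b$ and $P_c$, which then coincide. A change after move 3 is between $P_a$ and $P_b$, which then coincide. So the positions are well defined. In every move the followed particle is uniformly distributed, which proves consistency.
\end{proof}

We will apply this to formulas through the textbook reduction to $3$-coloring. That reduction uses a palette triangle, a triangle for each variable, and a gadget of constant size for each clause. Give each clause its own parallel copies of the edges of the palette triangle and of the triangles of its variables. Given a coloring, declare a variable true when it has the color of the palette vertex ``true''. Every clause violated by this assignment has a monochromatic edge among its own $\mathcal{O}(1)$ edges.

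Hence a gap formula with $N$ clauses gives a network with $m=\Theta(N)$ that is either consistent or $\delta$-frustrated, for a constant $\delta>0$. We call it the \emph{gap network} of the formula.

The second device is the three-party sharing used in \cite{zkboo}. It gives hard networks on a graph of constant size.

\begin{proposition}\label{prop:shares}
Fix an integer $q\geq1$. Given a 3-CNF formula with $N$ clauses, one can either certify that it is unsatisfiable, or construct a Euclidean particle network that is consistent if the formula is satisfiable and $(1/m)$-frustrated otherwise. The graph $\mathcal{H}$ and the number $\lambda$ depend only on $q$. The running time and the output length are $2^{\mathcal{O}(N/q)}\mathrm{poly}(N)$, with an absolute constant in the exponent.
\end{proposition}
\begin{proof}
Using one auxiliary variable per clause, write the formula as a system of quadratic equations $Q_\ell(x)=0$ over $\mathbb{F}_2$. There are $\mathcal{O}(N)$ equations, each in at most three variables. Substitute $x=x^0+x^1+x^2$, with superscripts in $\mathbb{Z}_3$. Each monomial involves at most two of the three shares, so we can write
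\[
Q_\ell(x)=\sum_{a\in\mathbb{Z}_3}Q_\ell^a(x^a,x^{a+1}).
\]
Introduce bits $r_\ell^a$ and the equations
\begin{align}
r_\ell^{a+1}=r_\ell^a+Q_\ell^a(x^a,x^{a+1}).
\label{eq:shares}
\end{align}
Summing over $a$ shows that a solution of \eqref{eq:shares} gives a solution of the original system.

Conversely, fix a solution $x$. Choose uniformly random shares with sum $x$, choose $r^0$ uniformly and independently, and determine $r^1,r^2$ from \eqref{eq:shares}. This random assignment satisfies all of \eqref{eq:shares}. For each $a$, the triple $(x^a,x^{a+1},r^a)$ is uniformly distributed.

Divide the indices $\ell$ into $q$ groups of nearly equal size. For each group and each $a$, create a \emph{check vertex}. Its scope consists of $r_\ell^a$, $r_\ell^{a+1}$ and the shares $a,a+1$ of the variables of $Q_\ell$, for all $\ell$ in the group. The scope has $\mathcal{O}(N/q+1)$ bits. Give this vertex the uniform law on the local solutions of its equations \eqref{eq:shares}. By the preceding paragraph, this is the marginal of the random assignment whenever a solution exists.

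For each pair of check vertices, create a \emph{link vertex} adjacent to both, whose scope is the intersection of their scopes. If the two laws have different restrictions to this scope, the formula is unsatisfiable. Otherwise, give the link their common restriction. On each edge, couple an assignment with its restriction.

Take a Euclidean space with an orthonormal basis vector $\bm{e}_{v,\beta}$ for every link $v$ and every assignment $\beta$ of its scope. Represent $\beta$ at $v$ by $\bm{e}_{v,\beta}$. Represent an assignment $\alpha$ at a check vertex by $\sum_v\bm{e}_{v,\alpha|_v}$, summed over the adjacent links. Push all the laws forward by these maps. We may take $\lambda=\sqrt{6q}$.

On an edge at the link $v$, the coordinates indexed by $v$ are constant along each segment of the trace. The edge is violated exactly when the two selected points differ in these coordinates. This proves (S).

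If the formula is satisfiable, the random assignment proves consistency. A selection with no violated edge gives local solutions that agree on all pairwise intersections, and hence a solution of \eqref{eq:shares}. So in the unsatisfiable case every selection violates an edge.
\end{proof}

\subsection{Powers $p>1$}
For $p>1$, slow motion is much cheaper than a jump. We exploit this by subdividing the edges.

\begin{proposition}\label{prop:subdivide}
Replace each edge $e$ of a particle network by a path of length $L$, carrying the measures $\nu_{e,j/L}$, $0\leq j\leq L$, dilated by $L$. The resulting instance has $L\leq s\leq2mL$. If the network is consistent, then $\OPT_0\leq\lambda^pmL$. If it is $\delta$-frustrated, then $\OPT_0\geq\delta mL^p$. The gap is therefore
\begin{align}
\gamma=\delta\lambda^{-p}L^{p-1}.
\label{eq:gap}
\end{align}
\end{proposition}
\begin{proof}
In the consistent case, sample the joint law, interpolate linearly along each path, and dilate. This coupling has the required marginals, and each of the $mL$ steps has length at most $\lambda$.

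In the frustrated case, take any configuration in the product of the supports. Its values at the vertices of $\mathcal{H}$, divided by $L$, violate at least $\delta m$ edges. By (S), each of the corresponding paths contains a step of length at least $L$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $p>1$ and $\eta\geq0$. Consider the MSB with the Euclidean distance and unit weights.
\begin{enumerate}
\item Under ETH, no polynomial-time algorithm has ratio $\rho(s)=o(s^{p-1})$.
\item For every $\epsilon\in(0,p-1)$, achieving ratio $s^{p-1-\epsilon}$ is NP-hard, even when $\mathcal{G}$ is planar and every marginal has at most three atoms, all in $\mathbb{Z}^2$.
\item Under Gap-ETH, there is $c>0$ such that, for every integer $t\geq2$, no algorithm has ratio $c\,t^{p-1}$ and running time $2^{cs/t}\mathrm{poly}(s)$, even for at most three atoms in $\mathbb{Z}^2$.
\end{enumerate}
\end{theorem}
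\begin{proof}
1) Suppose that such an algorithm exists. Apply it to the instance given by Propositions~\ref{prop:shares} and~\ref{prop:subdivide}. For fixed $q$ and $L$, the total running time is $2^{CN/q}\mathrm{poly}(N)$, where $C$ depends only on the algorithm. Fix $q$ with $C/q<c_0$.

Now $m$ and $\lambda$ are constants. By \eqref{eq:gap}, the gap is at least $c(q)s^{p-1}$, with $c(q)>0$ independent of $L$. Since $\rho(s)=o(s^{p-1})$, some fixed $L$ gives $\gamma>3\rho(s)$. The algorithm then decides satisfiability in time $\mathcal{O}(2^{c_0N})$, contradicting ETH.

2) Deciding $3$-colorability of connected planar graphs is NP-hard \cite{gjs}. Apply Propositions~\ref{prop:three} and~\ref{prop:subdivide}, with frustration $1/m$ and $L=m^a$ for a fixed integer $a$. The graph is planar and the atoms have integer coordinates. We have $s\leq2m^{a+1}$ and $\gamma=3^{-p}m^{a(p-1)-1}$. If $(a+1)\epsilon>p$, then $\gamma>3s^{p-1-\epsilon}$ for all large $m$.

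3) Subdivide the gap network with $L=t$. Then $s/t=\mathcal{O}(N)$ and $\gamma=\delta3^{-p}t^{p-1}$, with constants independent of $t$. For small $c$, such an algorithm contradicts Gap-ETH.
\end{proof}

Part 1) matches Theorem~\ref{thm:upper} at $t=s$. Part 3) shows that, for three atoms, the exponent in its running time is optimal up to a factor $\mathcal{O}(\log t)$. Part 2) gives a dichotomy for graph structures.

\begin{corollary}\label{cor:dichotomy}
Fix $p>1$, $\eta\geq0$ and a minor-closed class of graphs, and consider the MSB in the Euclidean plane. If the class has bounded treewidth, ratio $1$ is attainable in polynomial time. Otherwise, ratio $s^{p-1-\epsilon}$ is NP-hard for every $\epsilon\in(0,p-1)$.
\end{corollary}
\begin{proof}
In the first case, gluing the bag marginals of a coupling along a junction tree preserves its transport cost and does not increase $I$. The entropy of the glued coupling is a sum of conditional entropies, so it is concave in those marginals. Thus \eqref{eq:J} becomes a convex program of polynomial size; see also \cite{fan,abstruct}. In the second case, the class contains every planar graph, because excluding a planar minor bounds the treewidth \cite{rs}.
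\end{proof}

\subsection{Metric Costs and Metric Labeling}
For $p=1$, the gap \eqref{eq:gap} does not grow with $L$. We instead place the network at $h$ different scales on one graph, using separate coordinates for each scale. In the maximum norm, $h$ simultaneous slow motions cost no more than one. The forced jumps have geometrically increasing lengths, and we show that their costs add up to within a constant factor. The graph is built by recursive edge replacement, as are the diamond graphs in \cite{gnrs}.

Take a particle network in the maximum norm. Add a source and a sink, both carrying the Dirac mass at the origin. Orient all edges of $\mathcal{H}$ from one side of the bipartition to the other. For each edge $uv$, add an edge from the source to $u$ and an edge from $v$ to the sink, with their unique couplings. The resulting multigraph $\widehat{\mathcal{H}}$ is an edge-disjoint union of $m$ source-to-sink paths of length $3$.

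Let $\mathcal{G}_0$ be a directed path of length $2$. Obtain $\mathcal{G}_j$ from $\widehat{\mathcal{H}}$ by replacing every edge with a copy of $\mathcal{G}_{j-1}$. By induction, $\mathcal{G}_j$ is a simple layered graph with $2(3m)^j$ edges. It is an edge-disjoint union of $m^j$ source-to-sink paths of length $L_j:=2\cdot3^j$. The \emph{height} of a vertex is its distance from the source.

Fix $h\geq1$, a vertex $v$ of $\mathcal{G}_h$, and a level $1\leq j\leq h$. The vertex $v$ lies in a copy of $\mathcal{G}_j$. Within that copy, it lies in a copy of $\mathcal{G}_{j-1}$ that replaces an edge $e$ of $\widehat{\mathcal{H}}$, at some height $\tau L_{j-1}$. Let $\nu_v^j$ be $\nu_{e,\tau}$ dilated by $L_{j-1}$.

This definition is unambiguous. A vertex shared by several copies of $\mathcal{G}_j$ is a source or sink of each, and receives the Dirac mass at the origin. Within one copy of $\mathcal{G}_j$, a vertex shared by several copies of $\mathcal{G}_{j-1}$ is a vertex $u$ of $\widehat{\mathcal{H}}$, and receives the dilate of $\nu_u$. Set
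\[
\bm{\mu}_v:=\nu_v^1\otimes\dots\otimes\nu_v^h,
\]
and use the maximum norm on the product space.

\begin{proposition}\label{prop:scales}
If the network is consistent, the measures $\bm{\mu}_v$ have a coupling under which every edge of $\mathcal{G}_h$ has length at most $\lambda$. If it is $\delta$-frustrated, every configuration in the product of their supports has average edge length at least $2\delta h/9$.
\end{proposition}
\begin{proof}
In the consistent case, draw $h$ independent samples from the joint law. Use the $j$th sample in every copy of $\mathcal{G}_j$, interpolate linearly in the height on each copy of $\mathcal{G}_{j-1}$, and dilate by $L_{j-1}$. The marginal at $v$ is $\bm{\mu}_v$. Across an edge of $\mathcal{G}_h$, the parameter $\tau$ at level $j$ changes by $1/L_{j-1}$. So the $j$th block of coordinates moves by at most $\lambda$, for every $j$.

In the frustrated case, fix a configuration, a level $j$ and a copy of $\mathcal{G}_j$. The $j$th blocks at the vertices of $\mathcal{H}$, divided by $L_{j-1}$, form a selection. It violates at least $\delta m$ of the $3m$ edges of $\widehat{\mathcal{H}}$.

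Consider the copy of $\mathcal{G}_{j-1}$ that replaces a violated edge. By (S), each of its source-to-sink paths has a step of length at least $L_{j-1}$. The copy is an edge-disjoint union of such paths, each with $L_{j-1}$ edges. Since the copies of $\mathcal{G}_j$ partition the edges of $\mathcal{G}_h$, the length $Z$ of a uniformly random edge satisfies
\[
\mathbb{P}(Z\geq L_{j-1})\geq\frac{\delta}{3L_{j-1}},\qquad1\leq j\leq h.
\]
With $L_{-1}:=0$, we conclude that
\[
\mathbb{E}Z\geq\sum_{j=1}^h(L_{j-1}-L_{j-2})\,\mathbb{P}(Z\geq L_{j-1})\geq\frac{2\delta h}{9}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:metric}
There is an absolute constant $c>0$ for which the following hold, both for the MSB with $p=1$ and any fixed $\eta\geq0$, and for metric labeling \eqref{eq:ML}. They hold with unit weights and distances given by the maximum norm.
\begin{enumerate}
\item For every sufficiently large fixed $k$, achieving ratio $c\log k$ on instances with at most $k$ points is NP-hard.
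\item Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm has ratio $(\log s)^{1-\epsilon}$, for any fixed $\epsilon\in(0,1)$.
\item Under ETH, no polynomial-time algorithm has ratio $c\log s/\log\log s$ for all large $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start from a formula with $N$ clauses. Apply the PCP theorem and form the gap network, repeating clauses if necessary so that $N\leq m\leq N^{\mathcal{O}(1)}$. Proposition~\ref{prop:scales} gives the gap $\gamma=2\delta h/27$, where $\delta$ is an absolute constant. The instance has $n\leq3^h$ and $\log s=\Theta(h\log N)$, and it is constructed in time $N^{\mathcal{O}(h)}$.

For metric labeling, use the union of the supports as the label set. Put $f_v=0$ on $\supp\bm{\mu}_v$ and $f_v=h|\mathcal{E}|$ elsewhere. Both conclusions of Proposition~\ref{prop:scales} apply to individual configurations, so the gap is the same.

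We next count the points. Fix a vertex $v$ and an incident edge. The heights in $\mathcal{G}_h$ of the two endpoints determine the parameter $\tau$ of $v$ at every level, and there are at most $2L_h$ possibilities for them. At each level, $\kappa_e$ belongs to a finite list that does not depend on the formula, by Proposition~\ref{prop:three}. Hence the union of the supports has at most $C^h$ points, for an absolute constant $C$.

For 1), take $h=\lfloor\log k/\log C\rfloor$. The reduction runs in polynomial time and has gap $\Omega(\log k)$.

For 2), take $h=\lceil(\log N)^{1/\epsilon}\rceil$. The reduction runs in quasi-polynomial time. Its gap is $\Omega((\log s)^{1/(1+\epsilon)})$, and $1/(1+\epsilon)>1-\epsilon$.

For 3), take $h=\lceil\sqrt N\rceil$. The reduction runs in time $2^{o(N)}$, and $h=\Theta(\log s/\log\log s)$.
\end{proof}

\begin{remark}[Sharpness for $p=1$]
Part 1) matches the $\mathcal{O}(\log k)$ algorithms for metric labeling and for $\eta=0$ \cite{kt,charikar,frt}. In terms of $s$, part 3) and Theorem~\ref{thm:upper} differ by a factor $\log\log s$. For the Euclidean norm, the upper bound in Proposition~\ref{prop:scales} becomes $\lambda\sqrt h$, so the argument gives only hardness of order $\sqrt{\log k}$.
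\end{remark}

\section{Conclusion}\label{sec:conclusion}
For $p>1$, a suitably chosen tree approximates the MSB on every graph within a factor $\mathcal{O}(s^{p-1})$, and under ETH no polynomial-time method improves this order. For the squared Euclidean cost, the best ratio is therefore linear in the number of marginals. For metric costs, the best ratio is logarithmic in $s$ up to a factor $\log\log s$, and the lower bound applies to metric labeling as well. Removing that factor remains open, as does the case $p=1$ with the Euclidean norm. In fixed dimension and for $p>1$, our bounds determine the ratio only up to a factor $s^{o(1)}$.

\end{document}
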